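# THE FITZPATRIFICATION OF A SUM AND THE LIMITS OF CONVEX CALCULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual transversality condition, the partial inf–convolution of the Fitzpatrick functions of two maximal monotone multifunctions $S$ and $T$ is an LC–function that represents $S+T$. We show that this result of Simons cannot be improved to a formula for the Fitzpatrick function of $S+T$, or even for the closure $W$ of its domain. Here a formula is any finite combination of products, affine images, affine inverse images and polarity. For each $n\ge2$, we construct $S$ and $T$ on $\mathbb R^n$, with second–order cone representable Fitzpatrick functions, such that $W$ cannot be built in this way from any closed convex sets of dimension less than $2n$. Both $2$ and $2n$ are optimal. For $n\ge11$, there is a pair of the same kind for which $W$ has no semidefinite representation of any size. For infinitely many $n$, there are polyhedral Fitzpatrick functions of extension complexity $O(n)$ for which $W$ has extension complexity $2^{\Omega(n/\log n)}$.

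## 1. Introduction

We work in $E=\mathbb R^n$, identify $E^*$ with $E$, and follow the notation of Simons [16]. On $E\times E^*$ we put
$$\lfloor(x,x^*),(y,y^*)\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad q(x,x^*):=\langle x,x^*\rangle,$$
and take conjugates with respect to $\lfloor\cdot,\cdot\rfloor$. A proper convex function $h$ is an *LC–function* if $h^*\ge h\ge q$, and $M(h)$ is the set where $h=q$. If $U\colon E\rightrightarrows E^*$ is maximal monotone, with graph $G(U)$, domain $D(U)$ and range $R(U)$, its *Fitzpatrick function* $\varphi_U$ and its *fitzpatrification* $U_F$ are given by
$$\varphi_U(u):=\sup\nolimits_{a\in G(U)}\big[\lfloor u,a\rfloor-q(a)\big],\qquad G(U_F):=\operatorname{dom}\varphi_U .$$
The functions $\varphi_U$ are the *SLC–functions* of [16]. They are LC–functions, and $M(\varphi_U)=G(U)$.

Call $(S,T)$ a *regular pair* if $S$ and $T$ are maximal monotone and $\operatorname{int}D(S)\cap\operatorname{int}D(T)\ne\emptyset$. By [16, Lemma 3.7, Corollary 3.10 and Theorem 4.2], $S+T$ is then maximal monotone, and its graph is $M(h)$ for the LC–function
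$$h(x,x^*):=\inf\big\{\varphi_S(x,s^*)+\varphi_T(x,t^*)\colon\ s^*+t^*=x^*\big\}.\tag{1.0.1}$$
Our subject is the closed convex set
$$W(S,T):=\overline{G\big((S+T)_F\big)}\subset\mathbb R^{2n}.$$
Its two projections are easy to compute up to closure. Indeed, $G(S+T)\subset G(S_F+T_F)\subset G((S+T)_F)$ by the proof of [16, Lemma 5.2], and so [16, Lemma 7.1] gives
$$\overline{D\big((S+T)_F\big)}=\overline{D(S_F+T_F)},\qquad\overline{R\big((S+T)_F\big)}=\overline{R(S_F+T_F)}.\tag{1.0.2}$$

Could a more elaborate formula than (1.0.1) produce the SLC–function $\varphi_{S+T}$? Failing that, could (1.0.2) be extended to a formula for $W(S,T)$? The problem of describing $\varphi_{S+T}$ goes back to Fitzpatrick [9, Problem 5.4]. Formula (1.0.1) gives $\varphi_{S+T}$ for maximal monotone linear relations on $\mathbb R^n$ (Bauschke, Wang and Yao [4, Theorem 5.10]), but not in general (Bauschke, McLaren and Sendov [3, Example 4.7]). That counterexample excludes one formula. We exclude all finite formulas of convex calculus, in the sense of Definition 2.1, even if the formula is chosen after $S$ and $T$ are known.

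All our results on $W(S,T)$ start from Theorem 3.4, which identifies it, for a family of regular pairs, with a set of minorants of a convex function. In Sections 4 and 5, $\varphi_S$ and $\varphi_T$ are second–order cone representable, and hence so is the LC–function (1.0.1).

Together with a combinatorial argument, Theorem 3.4 leads to Theorem 4.2: for every $n\ge2$, $W(S,T)$ need not be obtainable from closed convex sets of dimension less than $2n$. Corollary 4.3 extends this to approximations of $\varphi_{S+T}-q$ within any constant factor, and Remark 4.4 shows that the dimensions are optimal.

Together with a theorem of Bodirsky, Kummer and Thom, it leads to Theorem 5.2: for $n\ge11$, $W(S,T)$ may have no semidefinite representation. Theorem 5.4 shows that, when $n$ is unrestricted, every closed convex semialgebraic set can be recovered from some $W(S,T)$. With $\varphi_{S+T}$ in place of $W(S,T)$, this is true even for two subdifferentials.

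Together with a theorem of Göös, Jain and Watson, it leads to Theorem 6.2, a nearly exponential lower bound for polyhedral pairs.

Juditsky and Nemirovski [12] have developed a calculus of conic representations for monotone vector fields. Our results show that the Fitzpatrick function cannot serve as the basis of such a calculus. The enlargement from SLC–functions to LC–functions is what allows conic representability to survive addition.

## 2. Convex calculi

For $C\subset\mathbb R^k$, let $C^\vee\subset\mathbb R^{k+1}$ be the cone of affine functions that are nonnegative on $C$, and let $\iota_C$ be the indicator function of $C$.

**Definition 2.1.** A *calculus* is a family of convex subsets of the spaces $\mathbb R^k$ that contains $[0,\infty[$ and is stable under finite products, affine images, affine inverse images and $C\mapsto C^\vee$. A function *belongs* to a calculus if some set between its strict epigraph and its epigraph does.

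A calculus contains all polyhedra and is stable under finite intersections and sums. By the bipolar theorem, it is also stable under closures, closed conic hulls and closed convex hulls of finite unions. Its functions are therefore stable under sums, maxima, affine substitutions, partial infima, inf–convolutions (partial or not), closed perspectives and conjugation. If $g$ belongs to a calculus, so do $\overline{\operatorname{dom}g}$ and each set $\partial g(x)$.

Let $\mathcal L_d$ consist of the affine images of sets defined by finitely many linear matrix inequalities of size at most $d$, and let $\mathcal L:=\bigcup_d\mathcal L_d$. The members of $\mathcal L_2$ are called *second–order cone representable*, and those of $\mathcal L$ *semidefinite representable*. The following facts are standard; see [5] and [15, Section 1].

**Theorem 2.2.** *$\mathcal L_2$ and $\mathcal L$ are calculi. Convex quadratic functions, and the functions $s\mapsto|s|^k$ for integers $k\ge1$, belong to $\mathcal L_2$.*

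By the Markov–Lukács theorem, the polynomials of degree at most $3$ that are nonnegative on $[0,\infty[$, respectively $[0,1]$, are those of the form $p_0+sp_1$, respectively $(1-s)p_0+sp_1$, where $p_0,p_1$ have degree at most $2$ and are nonnegative on $\mathbb R$. So both of these cones of cubics belong to $\mathcal L_2$.

**Definition 2.3.** A function $\Phi\colon X\times Y\to[0,\infty[$ is *$d$–decomposable* if it is a finite sum of nonnegative functions, each of which has rank at most $d$ as a matrix. The *slack function* of a convex set $C$ is the function $(x,\ell)\mapsto\ell(x)$ on $C\times C^\vee$.

The next two lemmas will be used in Section 4. The use of slack functions for lower bounds is due to Yannakakis [17] and, for general cones, to Gouveia, Parrilo and Thomas [11].

**Lemma 2.4.** *Let $d\ge2$. Every nonempty member of the calculus generated by the closed convex subsets of $\mathbb R^{d-1}$ has a $d$–decomposable slack function.*

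*Proof.* Decomposability is preserved by finite sums, transposition, substitution in either variable, and multiplication by a nonnegative function of one variable. It also passes from $\Phi$ to any real function whose columns are pointwise limits of sequences of columns of $\Phi$. To see this, take the limit of each summand along a fixed free ultrafilter. The limits are finite because the summands lie between $0$ and $\Phi$, and the minors of order $d+1$ remain zero.

Call a convex set *good* if it is empty or has a $d$–decomposable slack function. We make four observations, in which the empty cases are trivial.

(i) An affine image of a good set is good, by substitution.

(ii) If $C_1$ and $C_2$ are good, so is $C_1\times C_2$, since each element of $(C_1\times C_2)^\vee$ has the form $\ell_1(x_1)+\ell_2(x_2)$ with $\ell_i\in C_i^\vee$.

(iii) If $C$ is good, so is $C^\vee$. By the bipolar theorem, each element of $C^{\vee\vee}$ is a limit of functions $\ell\mapsto\beta+\lambda\ell(x)$ with $\beta,\lambda\ge0$ and $x\in C$.

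(iv) If $C$ is closed and good and $\Lambda$ is affine, then $\Lambda^{-1}C$ is good. When this set is nonempty, the Farkas lemma for infinite systems shows that $(\Lambda^{-1}C)^\vee$ is the closure of $\{\ell\circ\Lambda\colon\ell\in C^\vee\}$.

Now consider the family of affine images $\Pi C$ of closed good sets. Its members are good, and by (i)–(iii) it is stable under images, products and $\vee$. It is stable under inverse images because $\Lambda^{-1}(\Pi C)$ is a projection of $\{(y,x)\colon\Lambda y=\Pi x,\ x\in C\}$, which is closed, and is good by (iv) and (i). Finally, it contains the closed convex subsets of $\mathbb R^{d-1}$, whose slack functions have rank at most $d$. □

Zero patterns like the one below were used by Fawzi [8], and in combination with Ramsey's theorem by Averkov [1] and Saunderson [13], to bound matrix sizes and lengths of chains of faces. We adapt their argument to ranks, finishing with the classical Radon argument for neighborly polytopes.

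**Lemma 2.5.** *Let $I$ be an infinite set. Let $\Phi(s,\Sigma)\ge0$ be defined for $s\in I$ and $n$–element sets $\Sigma\subset I$, and suppose that $\Phi(s,\Sigma)=0$ exactly when $s\in\Sigma$. Then $\Phi$ is not $2n$–decomposable.*

*Proof.* We may take $I=\mathbb N$. Suppose that $\Phi=\sum_i\Phi_i$ is such a decomposition. Color each set $\Sigma\cup\{s\}$ with $s>\max\Sigma$ by an index $i$ for which $\Phi_i(s,\Sigma)>0$. Ramsey's theorem gives one index $i$ and an infinite set $J$ such that
$$\Sigma\subset J,\ s\in J,\ s>\max\Sigma\quad\Longrightarrow\quad\Phi_i(s,\Sigma)>0.\tag{2.5.1}$$
Write $\Phi_i(s,\Sigma)=\langle a(s),b(\Sigma)\rangle$ with vectors in $\mathbb R^{2n}$. Replace $J$ by an infinite subset for which $L:=\operatorname{span}a(J)$ has the least possible dimension $\rho$. Then $1\le\rho\le2n$, and each proper subspace of $L$ contains $a(s)$ for only finitely many $s\in J$.

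We can therefore choose distinct $s_0,\dots,s_\rho\in J$, one at a time, so that any $\rho$ of the vectors $a(s_j)$ form a basis of $L$. There is a relation $\sum_j\lambda_ja(s_j)=0$ with every $\lambda_j\ne0$. Since $\rho+1\le2n+1$, we may suppose that at most $n$ of the $\lambda_j$ are negative. Choose $\Sigma\subset J$ containing the corresponding $s_j$.

In the identity $\sum_j\lambda_j\Phi_i(s_j,\Sigma)=0$, the terms with $\lambda_j<0$ vanish, and hence so do all the others. Thus $b(\Sigma)\perp L$, which contradicts (2.5.1). □

## 3. The fitzpatrification of a sum

We need the following result, which combines [16, Theorem 3.9 and Corollary 3.10].

**Theorem 3.1.** *If $h$ is an LC–function, then $M(h)=M(h^*)$ and this set is maximal monotone.*

In our constructions, $n=m+1$ with $m\ge1$, $E=\mathbb R\times\mathbb R^m$, and $H:=\{(r,x)\in E\colon r>0\}$. We write a point of $E\times E^*$ as
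$$u=(\xi,\xi^*)=\big((r,x),(\alpha,x^*)\big).$$

Our first summand is the subdifferential of a support function. Its Fitzpatrick function is known (see [2, Section 5]), and we include the short computation.

**Lemma 3.2.** *Let $f\colon\mathbb R^m\to\,]-\infty,\infty]$ be proper, convex, lower semicontinuous and subdifferentiable on $\operatorname{dom}f$. Let*
$$C:=\{(\alpha,x^*)\colon\ \alpha+\langle t,x^*\rangle\le f(t)\text{ for all }t\in\mathbb R^m\},$$
*let $\sigma$ be the support function of $C$, and let $S:=\partial\sigma$. Then $\varphi_S(\xi,\xi^*)=\sigma(\xi)+\iota_C(\xi^*)$. In particular, $\varphi_S$ belongs to every calculus that contains $f$.*

*Proof.* We have $Sy=\{c\in C\colon\langle y,c\rangle=\sigma(y)\}$, so $S0=C$. For $\lambda>0$, $\sigma(\lambda,\lambda t)=\lambda f(t)$ and $S(\lambda,\lambda t)=S(1,t)$, which is nonempty exactly when $t\in\operatorname{dom}f$. Now
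$$\varphi_S(\xi,\xi^*)=\sup\big\{\langle\xi,c\rangle+\langle y,\xi^*\rangle-\sigma(y)\colon\ (y,c)\in G(S)\big\}.$$
If $\xi^*\in C$, this is at most $\sigma(\xi)$, and $y=0$ gives equality. If $\xi^*\notin C$, choose $t$ with $\langle(1,t),\xi^*\rangle>f(t)$, take $y=\lambda(1,t)$ and let $\lambda\to\infty$. The last assertion holds because $C$ is a linear image of $\operatorname{epi}f^*$ and $\sigma=\iota_C^*$. □

Our second summand comes from the light–cone embedding of conformal geometry. For $b=(t,t^*)\in\mathbb R^m\times\mathbb R^m$, put $\hat b:=\big((1,t),(-\langle t,t^*\rangle,t^*)\big)$, so that
$$\lfloor u,\hat b\rfloor=\alpha+\langle t,x^*\rangle+\langle x-rt,t^*\rangle.$$

**Lemma 3.3.** *Let $B\colon\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone with $D(B)=\mathbb R^m$, and let*
$$K:=\{u\colon\ r\ge0\text{ and }\lfloor u,\hat b\rfloor\le0\text{ for all }b\in G(B)\}.$$
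*Then $G(T):=M(\iota_K)$ defines a maximal monotone multifunction with $\varphi_T=\iota_K$ and $H\subset D(T)\subset\overline H$. The points of $G(T)$ with $r>0$ are the points $r\hat b$ with $b\in G(B)$. Further, $\varphi_T$ belongs to every calculus that contains $\varphi_B$.*

*Proof.* Let $e:=((0,0),(-1,0))$ and $\Gamma:=\{\hat b\colon b\in G(B)\}\cup\{e\}$. Since $\lfloor u,e\rfloor=-r$, $K$ is the polar cone of $\Gamma$. We have $q=0$ on $\Gamma$, $\lfloor\hat b,e\rfloor=-1$, and $\lfloor\hat b_1,\hat b_2\rfloor=-q(b_1-b_2)\le0$ for $b_1,b_2\in G(B)$. Thus $\Gamma\subset K$. The polar $K^\circ$ is the closed convex cone generated by $\Gamma$, so $K^\circ\subset K$, that is, $\iota_K^*\ge\iota_K$.

The points with $r>0$ are dense in $K$, and
$$\text{if }r>0,\qquad u\in K\iff\alpha\le-r\varphi_B(x/r,x^*/r).\tag{3.3.1}$$
Since $\varphi_B\ge q$, it follows that $q(u)=r\alpha+\langle x,x^*\rangle\le0$ on $K$. So $\iota_K$ is an LC–function.

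By Theorem 3.1, $T$ is maximal monotone and $G(T)\subset K^\circ$. Also, $G(T)$ contains the positive multiples of $\Gamma$, and $q=0$ on $G(T)$. Hence $\varphi_T=\iota_K$. The description of $G(T)$ for $r>0$ follows from (3.3.1) and $M(\varphi_B)=G(B)$, and it gives $H\subset D(T)$. Finally, (3.3.1) shows that $K$ is linearly isomorphic to the closed cone generated by $\{1\}\times\operatorname{epi}\varphi_B$. □

**Theorem 3.4.** *Let $f\colon\mathbb R^m\to\mathbb R$ be convex, and let $S$ and $T$ be as in Lemmas 3.2 and 3.3. Then $(S,T)$ is a regular pair, and*
$$W(S,T)=\big\{u\colon\ r\ge0\text{ and }\lfloor u,\hat b\rfloor\le f(t)\text{ for all }b=(t,t^*)\in G(B)\big\}.\tag{3.4.1}$$

*Proof.* Both domains contain $H$, so the pair is regular. Let $V$ be the right–hand side of (3.4.1). The points of $G(S+T)$ lying over $H$ are the points $a=\lambda\hat b+(0,c)$ with $\lambda>0$, $b=(t,t^*)\in G(B)$ and $c\in S(1,t)$. For these,
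$$\lfloor u,a\rfloor-q(a)=\lambda\big[\lfloor u,\hat b\rfloor-f(t)\big]+\langle\xi,c\rangle.\tag{3.4.2}$$
The graph also contains $\lambda e+(0,c)$ for $c\in C$, and there the same expression equals $-\lambda r+\langle\xi,c\rangle$. Letting $\lambda\to\infty$ gives $\operatorname{dom}\varphi_{S+T}\subset V$.

Conversely, let $u\in V$ with $r>0$. Then (3.4.2) is at most $\sigma(\xi)$, which is finite. Given any $(y,y^*)\in G(S+T)$, put $z:=\frac12(y+\xi)\in H$ and choose $z^*\in(S+T)z$. Monotonicity, followed by the bound on (3.4.2) at $a=(z,z^*)$, gives
$$\langle\xi-y,y^*-\xi^*\rangle\le\langle\xi-y,z^*-\xi^*\rangle=2\langle\xi-z,z^*-\xi^*\rangle\le2\big[\sigma(\xi)-q(u)\big].$$
The supremum of the left–hand side is $\varphi_{S+T}(u)-q(u)$, so $u\in\operatorname{dom}\varphi_{S+T}$. The set $V$ is closed and convex and has points with $r>0$, so such points are dense in it. □

Call a regular pair *conic* if $\varphi_S$ and $\varphi_T$ belong to $\mathcal L_2$. To produce conic pairs, write $s_+:=\max\{s,0\}$ and take
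$$Bt:=\big((t_1)_+^2,\dots,(t_m)_+^2\big).\tag{3.4.3}$$
Then $\varphi_B(x,x^*)=\sum_j\phi(x_j,x_j^*)$, where $\phi(x_j,x_j^*)\le\beta$ if and only if $x_j^*\ge0$ and $s^3-x_js^2-x_j^*s+\beta\ge0$ for all $s\ge0$. Thus $\varphi_B\in\mathcal L_2$, and the pair in Theorem 3.4 is conic whenever $f\in\mathcal L_2$. For this $B$, (3.4.1) says that $W(S,T)=\{u\colon r\ge0,\ g_u\le f\}$, where
$$g_u(t):=\alpha+\sum\nolimits_j\big[x_j^*t_j+(x_j-rt_j)(t_j)_+^2\big].$$

The next lemma replaces $f$ by a function that need not be convex. It will be used in Theorem 4.2 and Lemma 5.1.

**Lemma 3.5.** *Let $p_1,\dots,p_k$ be polynomials of degree at most $2$ on $\mathbb R^m$, and let $\kappa\colon\mathbb R^m\to[0,\infty[$ be a convex function in $\mathcal L_2$. Then there exist a conic pair $(S,T)$, a point $u_0$ and a continuous function $w$ such that*
$$W(S,T)-u_0=\{u\colon\ r\ge-1,\ g_u\le w\}.$$
*Moreover, $w=\max\{0,p_1,\dots,p_k\}+\kappa$ on $[0,2]^m$, $w>0$ off $[0,2]^m$, and $\liminf_{\|t\|\to\infty}w(t)/\|t\|^3>0$.*

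*Proof.* Choose $\mu\ge0$ so that each $\mu\|t\|^2+p_i(t)$ is convex, and let
$$f(t):=\sum\nolimits_j|2-t_j|^3+\mu\|t\|^2+\max\{0,p_1(t),\dots,p_k(t)\}+\kappa(t).$$
The two middle terms together are a maximum of convex quadratics, so $f\in\mathcal L_2$. Let $u_0$ have coordinates $r=1$, $x_j=6+\mu$, $\alpha=8m$ and $x_j^*=-12$. Then
$$w:=f-g_{u_0}=\sum\nolimits_j\psi(t_j)+\max\{0,p_1,\dots,p_k\}+\kappa,$$
where $\psi(s)=(6+\mu)s^2-s^3$ for $s\le0$, $\psi=0$ on $[0,2]$, and $\psi(s)=2(s-2)^3$ for $s\ge2$. The result follows from Theorem 3.4. □

Since $|g_u(t)|$ is at most a constant times $\|u\|(1+\|t\|^3)$, the function $w$ has the following property:

(3.5.1) *If an open set $O$ contains all the zeros of $w$, then $g_u\le w$ off $O$ for all sufficiently small $u$.*

## 4. Irreducibility results

We begin in the plane, where everything can be written down.

**Example 4.1.** Take $m=1$, $f(t):=(t-2)^4$ and $B$ as in (3.4.3). We obtain a conic pair. On $H$, $S$ is the gradient of $(x-2r)^4/r^3$ and $T(r,x)=(-x_+^3/r^2,\ x_+^2/r)$. Given distinct $s_1,s_2\in[0,1]$, define $u$ by the polynomial identity
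$$(t-2)^4-(\alpha+x^*t+xt^2-rt^3)=(t-s_1)^2(t-s_2)^2.$$
Then $r=8-2(s_1+s_2)>0$ and $x=24-(s_1^2+4s_1s_2+s_2^2)>0$. So $g_u$ equals the cubic in parentheses for $t\ge0$ and lies below it for $t<0$. Hence $u\in W(S,T)$.

For $s\in[0,1]$, the affine function $v\mapsto f(s)-g_v(s)$ lies in $W(S,T)^\vee$, and it vanishes at $u$ exactly when $s\in\{s_1,s_2\}$. By Lemmas 2.4 and 2.5, $W(S,T)$ is not in the calculus generated by the closed convex subsets of $\mathbb R^3$.

In higher dimensions, we produce the same pattern along a curve.

**Theorem 4.2.** *For every $n\ge2$, there is a conic pair $(S,T)$ on $\mathbb R^n$ such that $W(S,T)$ is not in the calculus generated by all the closed convex subsets of $\mathbb R^{2n-1}$.*

*Proof.* Let $m:=n-1$. Define $\gamma\colon[0,1]\to[0,1]^m$ by $\gamma_1(s):=s$ and $\gamma_j(s):=1/(s+j)$ for $2\le j\le m$. Then
$$g_u\circ\gamma=\alpha+\sum\nolimits_j\big[x_j^*\gamma_j+x_j\gamma_j^2-r\gamma_j^3\big].$$
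If this rational function is zero, its behavior at infinity gives $r=x_1=x_1^*=\alpha=0$, and its poles then give $u=0$. So the $2n$ rational functions multiplying the coordinates of $u$ are linearly independent, and their Wronskian is nonzero at some $s_0\in\,]0,1[$. Consequently,
$$g_u\circ\gamma\text{ vanishes to order at least }2n\text{ at }s_0\quad\Longrightarrow\quad u=0.\tag{4.2.1}$$

Apply Lemma 3.5 with the polynomials $\pm[t_j(t_1+j)-1]$, $2\le j\le m$, and with $\kappa(t):=(t_1-s_0)^{2n}$. The only zero of $w$ is $\gamma(s_0)\in\,]0,1[^m$, and
$$t\in[0,1]^m\quad\Longrightarrow\quad w(t)\ge\|t-\gamma(t_1)\|_\infty+(t_1-s_0)^{2n},\tag{4.2.2}$$
with equality on the curve $\gamma$.

Put $\Delta(s):=\prod_{j=2}^m(s+j)^3$, so that $\Delta\cdot(g_u\circ\gamma)$ is a polynomial. For $\Sigma=(s_1,\dots,s_n)$, put $P_\Sigma(s):=\prod_i(s-s_i)^2$, and let $\Sigma_0:=(s_0,\dots,s_0)$. Sending $u$ to the remainder of $\Delta\cdot(g_u\circ\gamma)$ on division by $P_\Sigma$ defines a linear map between two spaces of dimension $2n$. This map depends continuously on $\Sigma$, and by (4.2.1) it is invertible at $\Sigma_0$. So, for $\Sigma$ near $\Sigma_0$, there are a unique point $u_\Sigma$ and a unique polynomial $Q_\Sigma$ such that
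$$\Delta(s)\big[(s-s_0)^{2n}-g_{u_\Sigma}(\gamma(s))\big]=P_\Sigma(s)Q_\Sigma(s).\tag{4.2.3}$$
Both depend continuously on $\Sigma$, with $u_{\Sigma_0}=0$ and $Q_{\Sigma_0}=\Delta$.

Choose an open interval $I\subset[0,1]$ about $s_0$ so small that the following hold for all $\Sigma\in I^n$:

- $Q_\Sigma>0$ on $[0,1]$ and $\|u_\Sigma\|\le1$;
- $g_{u_\Sigma}$ is $1$–Lipschitz on $[0,1]^m$ for $\|\cdot\|_\infty$;
- $g_{u_\Sigma}\le w$ off $]0,1[^m$, which is possible by (3.5.1).

For $t\in[0,1]^m$, (4.2.3) and (4.2.2) now give
$$g_{u_\Sigma}(t)\le g_{u_\Sigma}(\gamma(t_1))+\|t-\gamma(t_1)\|_\infty\le w(t).$$
Thus $u_\Sigma\in W(S,T)-u_0$.

For $s\in I$, the affine function $u\mapsto w(\gamma(s))-g_u(\gamma(s))$ is nonnegative on $W(S,T)-u_0$. Its value at $u_\Sigma$ is $P_\Sigma(s)Q_\Sigma(s)/\Delta(s)$, which vanishes exactly when $s\in\{s_1,\dots,s_n\}$. By Lemma 2.5, the slack function of $W(S,T)-u_0$ is not $2n$–decomposable. Lemma 2.4 completes the proof. □

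**Corollary 4.3.** *Let $(S,T)$ be the pair of Theorem 4.2. Consider the calculus generated by $\varphi_S$, $\varphi_T$ and all proper lower semicontinuous convex functions of at most $2n-2$ variables. It contains no function $g$ with $\overline{\operatorname{dom}g}=W(S,T)$. In particular, it contains no $g$ such that, for some $\lambda\ge1$,*
$$\lambda^{-1}(\varphi_{S+T}-q)\le g-q\le\lambda(\varphi_{S+T}-q).$$

*Proof.* The calculus $\mathcal L_2$ is generated by the cone of positive semidefinite $2\times2$ matrices, whose dimension is $3\le2n-1$. So all the generators belong to the calculus of Theorem 4.2, and hence so does $\overline{\operatorname{dom}g}$. The displayed inequalities imply that $\operatorname{dom}g=\operatorname{dom}\varphi_{S+T}$. □

**Remark 4.4.** We cannot replace $2n-1$ by $2n$ in Theorem 4.2, since $W(S,T)\subset\mathbb R^{2n}$. Nor can we allow $n=1$. Every maximal monotone $U$ on $\mathbb R$ is a subdifferential, and so is rectangular. By the discussion following [16, Definition 7.4], $\overline{G(U_F)}$ is then the product of the closed intervals $\overline{D(U)}$ and $\overline{R(U)}$.

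## 5. Semidefinite representations

The calculus $\mathcal L$ has generators of unbounded dimension, so it is not covered by Section 4. We treat it by means of a tangent cone to $W(S,T)$.

**Lemma 5.1.** *Let $Z:=\{t\in[0,2]^m\colon p_1(t)\le0,\dots,p_k(t)\le0\}$ be nonempty, where the $p_i$ have degree at most $2$. Then there is a conic pair on $\mathbb R^{m+1}$ such that every calculus containing $W(S,T)$ contains both $N:=\{u\colon g_u\le0\text{ on }Z\}$ and $\operatorname{co}Z$.*

*Proof.* Apply Lemma 3.5 with $\kappa=0$. The zero set of $w$ is $Z$, so $W(S,T)-u_0\subset N$. If $g_u<0$ on $Z$, then (3.5.1), with $O:=\{g_u<0\}$, gives $\varepsilon u\in W(S,T)-u_0$ for small $\varepsilon>0$. Such points $u$ are dense in $N$, as we see by decreasing $\alpha$. Hence $N$ is the closed conic hull of $W(S,T)-u_0$. The section of $N$ given by $r=0$ and $x=0$ is $-Z^\vee$, and $\operatorname{co}Z$ is a section of $Z^{\vee\vee}$. □

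Scheiderer [14] found the first convex semialgebraic sets outside $\mathcal L$. We use the later theorem of Bodirsky, Kummer and Thom [7]: *the cone of copositive $5\times5$ matrices, that is, of quadratic forms that are nonnegative on $[0,\infty[^5$, is not in $\mathcal L$.*

**Theorem 5.2.** *For every $n\ge11$, there is a conic pair on $\mathbb R^n$ such that $W(S,T)$ is not semidefinite representable. Consequently, neither is $\varphi_{S+T}$, nor any function with the same domain.*

*Proof.* Let $s$ range over the simplex $\{s\in\mathbb R^4\colon s_i\ge0,\ \sum_is_i\le1\}$. Let $t(s)\in\mathbb R^{n-1}$ have the ten coordinates $s_i+s_j$, $1\le i\le j\le4$, and let its other coordinates be zero. The points $t(s)$ form a polytope $Z\subset[0,2]^{n-1}$, to which we apply Lemma 5.1.

The functions $1$, $s_i+s_j$ and $(s_i+s_j)^2$ span the polynomials of degree at most $2$ in $s$. So the linear map $u\mapsto-g_u(t(\cdot))$ sends $N\cap\{r=0\}$ onto the cone of such polynomials that are nonnegative on the simplex. Homogenization with $s_5:=1-\sum_{i\le4}s_i$ identifies this cone with the copositive cone. Since $\mathcal L$ is a calculus, $W(S,T)\notin\mathcal L$. □

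We do not know the least dimension in which Theorem 5.2 holds. The next lemma, a routine reduction, prepares for a result in which the copositive cone is replaced by an arbitrary closed convex semialgebraic set.

**Lemma 5.3.** *Let $A$ be a nonempty closed convex semialgebraic set. Then, for some $m$, there is a nonempty set $Z\subset[0,1]^m$, defined by finitely many inequalities $p_i\le0$ of degree at most $2$, such that every calculus containing $\operatorname{co}Z$ contains $A$.*

*Proof.* Intersect the closed cone generated by $\{1\}\times A$ with the unit ball. This gives a compact convex semialgebraic set $A_1$, from which $A$ is recovered by taking a conic hull and a section.

By the finiteness theorem [6, Theorem 2.7.2], $A_1$ is a finite union of sets $\{a\colon h_1(a)\ge0,\dots,h_l(a)\ge0\}$ with polynomial $h_i$, and we may use the same $l$ for all of them. Each is the projection of the compact algebraic set $\{(a,y)\colon h_i(a)=y_i^2\text{ for all }i\}$. The union of these algebraic sets is the zero set of one polynomial $P$.

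Adjoining a variable for every monomial of degree at most $\deg P$, we obtain a compact set that is defined by equations of degree at most $2$ and projects onto $A_1$. An affine change of coordinates turns it into a set $Z\subset[0,1]^m$. Since $A_1$ is convex, it is an affine image of $\operatorname{co}Z$. □

**Theorem 5.4.** *Let $A$ be a nonempty closed convex semialgebraic set. Then, for some $n$ depending on $A$:*

(a) *There is a conic pair on $\mathbb R^n$ such that every calculus containing $W(S,T)$ contains $A$.*

(b) *There is a conic pair of subdifferentials on $\mathbb R^n$ such that every calculus containing $\varphi_{S+T}$ contains $A$.*

*Proof.* (a) follows from Lemmas 5.1 and 5.3.

(b) Take $Z$ and $p_1,\dots,p_k$ from Lemma 5.3, and let $n:=m+1$. Choose $\varepsilon>0$ so that every $\|t\|^2+\varepsilon p_i(t)$ is convex, and put $w:=\varepsilon\max\{0,p_1,\dots,p_k\}$. Let $S$ be given by Lemma 3.2 with $f:=\|\cdot\|^2+w+\iota_{[0,1]^m}$. Then $\varphi_S\in\mathcal L_2$.

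Let $\theta(s):=-\frac12s^2-\log s$ on $]0,1]$ and $\theta:=\infty$ elsewhere. This function is convex and lower semicontinuous. Let $T$ be the subdifferential of $y\mapsto\sum_{j=1}^n\theta(y_j)$. For real $x,x^*,\beta$, the inequality $\varphi_{\partial\theta}(x,x^*)\le\beta$ holds if and only if
$$x\le1\quad\text{and}\quad x+(\beta-1)s+(x-x^*)s^2-s^3\ge0\text{ for all }s\in[0,1].$$
Since $\varphi_T$ is a sum of $n$ copies of $\varphi_{\partial\theta}$ in separate variables, $\varphi_T\in\mathcal L_2$. The set
$$D(S)\cap D(T)=\{(\tau,\tau t)\colon\ \tau\in\,]0,1],\ t\in\,]0,1]^m\}$$
has nonempty interior, so the pair is conic.

For $y$ in this set, $\langle y,c\rangle=\sigma(y)$ for all $c\in Sy$, and $\min_{y^*\in Ty}\langle y,y^*\rangle=-\|y\|^2-n$. Hence, for $x^*\in\mathbb R^m$,
$$\begin{aligned}\varphi_{S+T}\big(0,(0,x^*)\big)&=n+\sup\nolimits_{\tau,t}\big[\tau\big(\langle t,x^*\rangle-f(t)\big)+\tau^2(1+\|t\|^2)\big]\\&=n+\max\Big\{0,\ 1+\max\nolimits_{t\in[0,1]^m}\big[\langle t,x^*\rangle-w(t)\big]\Big\},\end{aligned}$$
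because the first bracket is convex in $\tau$. Near $x^*=0$, the second entry of the outer maximum is the larger one. At $x^*=0$, the inner maximum is attained exactly on $Z$. So the subdifferential of this function at $0$ is $\operatorname{co}Z$, and Lemma 5.3 applies. □

**Remark 5.5.** No further closed convex sets can occur in Theorem 5.4. For a conic pair, $G(S)=M(\varphi_S)$ and $G(T)=M(\varphi_T)$ are semialgebraic. By the Tarski–Seidenberg theorem, so is everything in the calculus generated by $\varphi_{S+T}$.

We also cannot use $W(S,T)$ in (b). A regular pair of subdifferentials has a rectangular sum, so $W(S,T)$ is the product of the two sets in (1.0.2). For a conic pair, this product is in $\mathcal L_2$.

## 6. Polyhedral multifunctions

The *extension complexity* $\operatorname{xc}P$ is the least number of inequalities needed to describe a polyhedron of which $P$ is an affine image; equations are not counted. For a function, $\operatorname{xc}$ refers to the epigraph. The LC–function (1.0.1) has extension complexity at most $\operatorname{xc}\varphi_S+\operatorname{xc}\varphi_T$. We now show that $\varphi_{S+T}$ can be far more expensive.

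The *stable set polytope* of a graph is the convex hull of the incidence vectors of its independent sets. Part (a) below is due to Yannakakis [17], and part (b) to Göös, Jain and Watson [10].

**Theorem 6.1.** (a) *If the slack function of a polytope $P$, restricted to its vertices, is a sum of $k$ nonnegative functions of rank at most one, then $\operatorname{xc}P\le k$.*

(b) *There is an infinite family of graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(m/\log m)}$, where $m$ is the number of vertices.*

**Theorem 6.2.** *For infinitely many $n$, there is a regular pair on $\mathbb R^n$ such that*
$$\operatorname{xc}\varphi_S+\operatorname{xc}\varphi_T=O(n)\qquad\text{and}\qquad\operatorname{xc}W(S,T)\ge2^{\Omega(n/\log n)}.$$
*The same lower bound holds for every polyhedral function with the same domain as $\varphi_{S+T}$.*

*Proof.* Take a graph from Theorem 6.1(b), with edge set $\mathcal E$. Let $Z\subset\{0,1\}^m$ be the set of incidence vectors of its independent sets. Apply Theorem 3.4, with $B$ the subdifferential of $t\mapsto\sum_j(t_j-1)_+$ and
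$$f(t):=\sum\nolimits_j|t_j|+\sum\nolimits_{\{i,j\}\in\mathcal E}(t_i+t_j-1)_+.$$
The cone $K$ of Lemma 3.3 is given by
$$r\ge0,\qquad0\le x_j^*\le r,\qquad\alpha+\sum\nolimits_j\big[x_j^*+(x_j-r)_+\big]\le0.$$
In Lemma 3.2, $\sigma(r,x)=\sum_j|x_j|+\sum_{\mathcal E}(x_i+x_j-r)_+$ for $r\ge0$, and $\sigma=\infty$ for $r<0$. So $C$ is the sum of $m+|\mathcal E|$ segments and a half–line. Since $|\mathcal E|=O(m)$, the first estimate follows.

For $t\in\mathbb R^m$, let $z(t)\in\{0,1\}^m$ have $z_j(t)=1$ exactly when $t_j\ge1$, and put
$$w(t):=f(t)-\sum\nolimits_jz_j(t)=\|t-z(t)\|_1+\sum\nolimits_{\mathcal E}(t_i+t_j-1)_+.$$
If $z(t)\notin Z$, the last sum is at least $1$. Since $0\in Z$, it follows in all cases that the $\ell_1$–distance from $t$ to $Z$ is at most $mw(t)$.

Let $\ell(t)=\beta+\langle t,p\rangle$ be nonnegative on $Z$. By the distance estimate, $-\varepsilon_\ell\ell\le w$ for some $\varepsilon_\ell>0$. Also, $t_j^*\le z_j(t)$ whenever $t^*\in Bt$. So (3.4.1) shows that
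$$u_\ell:=\big((0,(1,\dots,1)),\ -\varepsilon_\ell(\beta,p)\big)\in W(S,T).$$
For $z\in Z$, we have $b:=(z,z)\in G(B)$ and $f(z)-\lfloor u_\ell,\hat b\rfloor=\varepsilon_\ell\ell(z)$. Thus, after transposition and positive scaling, the slack function of $\operatorname{co}Z$ on its vertices is a submatrix of the slack function of $W(S,T)$.

If $\operatorname{xc}W(S,T)=k$, the Farkas lemma writes the latter as a sum of $k+1$ nonnegative functions of rank at most one. Theorem 6.1(a) gives $\operatorname{xc}\operatorname{co}Z\le k+1$, and Theorem 6.1(b) gives the second estimate. The last assertion holds because the domain of a polyhedral function is closed and is a projection of its epigraph. □

**Remark 6.3.** Theorem 6.2 is optimal up to the logarithm in the exponent. For any regular pair with $k:=\operatorname{xc}\varphi_S+\operatorname{xc}\varphi_T+1<\infty$, we have $\operatorname{xc}\varphi_{S+T}\le(k+1)2^k$.

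To prove this, let $h$ be as in (1.0.1). Linear programming duality gives $\operatorname{xc}h^*\le k$. So $\operatorname{epi}h^*$ has at most $2^k$ nonempty faces, each of extension complexity at most $k$. Since $h^*\ge h$, the expression $\beta+\beta'-\lfloor v,v'\rfloor$ is nonnegative for $(v,\beta),(v',\beta')\in\operatorname{epi}h^*$, and it is affine in each argument. If it vanishes when both arguments are the same relative interior point of a face, then it vanishes for all pairs from that face.

Consequently, the graph of $q$ over $M(h^*)=G(S+T)$ is a union of faces of $\operatorname{epi}h^*$. So $\varphi_{S+T}$ is the maximum of at most $2^k$ functions $u\mapsto\sup\big[\lfloor u,v\rfloor-\beta\big]$, each supremum being taken over one face. By duality again, each of these functions has extension complexity at most $k+1$.
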